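# Limits to the Bias Robustness of Stahel–Donoho Scatter Estimators

Claude

*Autonomous unpublished manuscript*

A Stahel–Donoho scatter estimator is a covariance matrix in which each point is weighted according to its largest outlyingness over all univariate projections. We ask how small its asymptotic bias, measured by the condition number, can be made. For each spherical model in dimension $p\ge7$ and each contamination rate $\varepsilon<1/2$, we construct a single contamination under which the bias is at least $\varepsilon(p-2)/15$ for every univariate outlyingness measure and every nonincreasing weight function. This holds even if both are chosen with knowledge of the contamination, and monotone reweighting does not remove the bound. At the normal model the resulting order $1+\varepsilon p$ is optimal for $\varepsilon$ bounded away from $1/2$, and nonmonotone weights leave a bias of order at least $\varepsilon\sqrt p$. At the same model, with known center, we solve the minimax weight problem of Maronna and Yohai up to an additive term bounded in $p$. For $\varepsilon\le1/6$ we find the best leading constant over robust scales that do not depend on $p$. Finally, a scale depending on $p$ and $\varepsilon$ keeps the bias bounded under all point masses, so these can understate the maximum bias by a factor of order $p$.

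KEY WORDS: Least favorable contamination; Maximum bias; Multivariate scatter; Outlyingness; Projection depth.

## 1. INTRODUCTION

Stahel (1981) and Donoho (1982) obtained equivariant estimators with a high breakdown point by judging each observation in the projection where it looks worst. Let $F$ be a distribution on $\mathbb R^p$, and let $F_a$ be the law of $a'x$ when $x\sim F$. Given univariate location and scale functionals $\mu$ and $\sigma$, put

$$r(x)=\sup_{\|a\|=1}\frac{|a'x-\mu(F_a)|}{\sigma(F_a)}. \tag{1}$$

A Borel weight $W:\mathbb R^p\to[0,\infty)$ defines

$$t=\frac{E_F\,W(x)x}{E_F\,W(x)},\qquad V=\frac{E_F\,W(x)(x-t)(x-t)'}{E_F\,W(x)}. \tag{2}$$

The Stahel–Donoho estimator (SDE) uses $W=w(r)$ for a weight function $w$.

Let $F=(1-\varepsilon)F_0+\varepsilon G$, where $F_0$ is spherical and $0<\varepsilon<1/2$. For equivariant estimators this covers all elliptical models. The *bias* is $\operatorname{cond}(V)$, the ratio of the extreme eigenvalues of $V$. It is taken to be infinite if $V$ is undefined or singular. We write $B(\mu,\sigma,w)$ for the supremum over $G$ of the bias of the SDE when $F_0=N_p(0,I)$. Throughout, $\eta=\varepsilon/(1-\varepsilon)$.

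Maronna and Yohai (1995) computed the bias numerically for four families of weight functions under point-mass contamination, which they considered plausibly least favorable. They recommended the Huber weights

$$w_c(r)=\min(1,c^2/r^2), \tag{3}$$

and left the minimization over all $w$ open. Zuo and Cui (2005) derived the maximum bias of projection depth weighted scatter with unknown location, again under point masses. Zuo, Cui, and Young (2004) treated location. Adrover (1998) solved the minimax problem for M estimators of scatter.

The biases tabulated by Maronna and Yohai grow with $p$. Such growth is not inherent in scatter estimation, since the estimators of Maronna, Stahel, and Yohai (1992) and Chen, Gao, and Ren (2018) avoid it. For weights based on a distance its cause is well known: normal points lie at distance about $\sqrt p$ from the center, and outliers at that distance escape notice (Rocke 1996; Diakonikolas et al. 2016). That argument does not apply to a general outlyingness, which may react to the whole shape of each projection. Indeed, we shall see that a suitable $\sigma$ neutralizes every point mass. We know of no earlier lower bound valid for all choices of $\mu$ and $\sigma$.

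Section 2 gives such a bound, for a class much larger than (1), and shows that its order is attained. Section 3 determines sharp constants for the choice of $w$ and of $\sigma$. Section 4 deals with point masses, and Section 5 draws conclusions. All proofs are in the Appendix.

## 2. A LOWER BOUND FOR ALL PROJECTION WEIGHTS

### 2.1 The Bound

Fix $q\ge1$. For a $q\times p$ matrix $A$ with $AA'=I$, let $F_A$ be the law of $Ax$ under $F$. A projection shows us a distribution together with the position of the point under study. We call this pair a *view* of the point, and put

$$\mathcal V(x)=\{(Ax,F_A):AA'=I\}.$$

We say that $W$ is a *projection weight* at $F$ if $W(x)$ depends only on the set $\mathcal V(x)$. It is a *monotone projection weight* if

$$\mathcal V(x)\subseteq\mathcal V(y)\quad\Longrightarrow\quad W(x)\ge W(y). \tag{4}$$

For example, (4) holds for

$$W(x)=w\Big(\sup_A r_1(Ax,F_A)\Big) \tag{5}$$

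whenever $w$ is nonincreasing. Here $r_1$ is arbitrary. It need not be continuous or invariant, and both $r_1$ and $w$ may depend on $p$, $\varepsilon$ and $F$.

With $q=1$, (5) includes:

- every SDE with nonincreasing $w$, including trimming at a quantile of $r$;
- the weights obtained from the directional outlyingness of Rousseeuw, Raymaekers, and Hubert (2018);
- nondecreasing functions of halfspace depth, or of any depth with the projection property of Dyckerhoff (2004).

*Theorem 1.* Let $F_0$ be spherical, $0<\varepsilon<1/2$ and $p\ge2q+5$. Put

$$L=\frac{\varepsilon(p-2)}{15}\ \text{ if } q=1,\qquad L=\frac{\varepsilon(p-q-1)}{9(q+3)}\ \text{ if } q\ge2.$$

There is a distribution $G^*$ such that the following hold at $F^*=(1-\varepsilon)F_0+\varepsilon G^*$.

(a) Every monotone projection weight gives $\operatorname{cond}(V)\ge L$.

(b) Start from such a weight and perform any finite number of reweighting steps. Each step applies (2) with a nonincreasing function of the current distance $(x-t)'V^{-1}(x-t)$. The result still has $\operatorname{cond}(V)\ge L$.

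(c) If $q=1$ and $F_0=N_p(0,I)$, then every projection weight, monotone or not, gives $\operatorname{cond}(V)\ge c_0\varepsilon\sqrt p$, where $c_0>0$ is an absolute constant.

### 2.2 The Contamination

Let $d=q+1$ and $m=p-d$, and split $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^m$. Put

$$\lambda^2=\frac m4\ \text{ if } q=1,\qquad \lambda^2=\frac{m+2}{2(d+2)}\ \text{ if } q\ge2.$$

Let $U_1,U_2$ be independent and uniform on the unit sphere of $\mathbb R^m$, and let $\tilde U_1$ consist of the first $d$ coordinates of $U_1$. Define the random map

$$T(x)=(R_1\tilde U_1,\ R_2U_2), \tag{6}$$

where an independent fair coin decides whether $(R_1,R_2)$ equals $(\lambda\|x_2\|,\|x_1\|)$ or $(\|x_1\|,\lambda\|x_2\|)$. Let $F_j$ be the law obtained from $F_0$ by $j$ independent applications of $T$, and set

$$F^*=(1-\varepsilon)\sum_{j\ge0}\varepsilon^jF_j. \tag{7}$$

Then $F^*=(1-\varepsilon)F_0+\varepsilon G^*$, where $G^*$ is the law of $T(x)$ for $x\sim F^*$.

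The idea is that a projection cannot reveal the dimension of the space over which a group of outliers is spread. The two blocks in (6) look alike in projection, although one is small and the other large. This forces every projection weight to be a symmetric function of $(\|x_1\|,\|x_2\|)$.

For $q=1$, a typical normal point has block norms of orders $(1,\sqrt p)$. An outlier with these norms interchanged must get the same weight, yet it contributes order $p$ to a single variance. The outliers that are large in the second block could restore the balance if they were given weight. Iterating $T$ prevents this, because they too acquire counterparts in the first block.

### 2.3 The Order Is Attained

From now on $F_0=N_p(0,I)$ and $q=1$. Let $\Phi$ be the standard normal distribution function and $\Psi=2\Phi-1$. Call $(\mu,\sigma)$ *$\varepsilon$-robust* if there are constants $s_0,s_1,s_2$ such that

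$$|\mu(H)|\le s_0\quad\text{and}\quad0<s_1\le\sigma(H)\le s_2 \tag{8}$$

for all $H=(1-\varepsilon)\Phi+\varepsilon K$, where $K$ is any distribution. Put

$$b_0=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),\quad b_1=\Psi^{-1}\Big(\frac{1-2\varepsilon}{2(1-\varepsilon)}\Big),\quad b_2=\Psi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big),$$

and define $b_3$ by $\Phi(b_0+b_3)-\Phi(b_0-b_3)=1/(2(1-\varepsilon))$. The median and the unnormalized median absolute deviation (MAD) satisfy (8) with $(s_0,s_1,s_2)=(b_0,b_1,b_3)$.

*Theorem 2.* Under (8),

$$B(\mu,\sigma,w_c)\le\frac{(s_2+s_0/c)^2}{D_c}(1+\eta p),\qquad D_c=E_{F_0}\min\Big\{\frac{\|y\|^2}{c^2},\frac{s_1^2\|y\|^2}{(\|y\|+s_0)^2}\Big\}. \tag{9}$$

Consequently, for $\varepsilon\le\varepsilon_0<1/2$, the minimax bias over all estimators with monotone projection weights lies between $C^{-1}(1+\varepsilon p)$ and $C(1+\varepsilon p)$, where $C$ depends only on $\varepsilon_0$.

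*Remarks.*

1. The upper bound is achieved by the estimator that Maronna and Yohai recommended: the median, the MAD and $w_c$ with $c=\sqrt{\chi^2_p(.95)}/\Psi^{-1}(1/2)$. Thus no other outlyingness measure or nonincreasing weight function improves on its maximum bias by more than a constant factor.

2. Those authors noticed that $r$ can be as large for good points as for outliers. At $F^*$ this is unavoidable. Under every outlyingness of the form in (5), a point $(x_1,0)$ is no more outlying than any $y$ with $\|y_2\|\ge\|x_1\|$.

3. Theorem 1 concerns population functionals. It does not cover rules that use finitely many sampled directions, or that recompute the projections after deleting points.

## 3. THE BEST WEIGHT FUNCTION AND THE BEST SCALE

Let $\mathcal W$ be the set of Borel functions $w\ge0$ such that $w(r)$ and $r^2w(r)$ are bounded. Let $\mathcal W_\downarrow$ consist of its nonincreasing members.

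### 3.1 The Weight Function

We first take the setting of Maronna and Yohai (1995, sec. 3), in which the center is known.

*Theorem 3.* Let $p\ge2$, $\mu\equiv0$ and $\sigma=\operatorname{med}|z|$. Put

$$\rho=\frac{b_2}{b_1},\qquad\pi_p=P(\chi^2_{p-1}<b_1^2),\qquad\ell_p=\frac{\eta\rho^2(p-1)}{1+\rho^2\pi_p}.$$

Then $B(\mu,\sigma,w)\ge\ell_p$ for all $w\in\mathcal W$, and $B(\mu,\sigma,w)\ge1+\ell_p$ for all $w\in\mathcal W_\downarrow$. On the other hand,

$$\inf_{c>0}B(\mu,\sigma,w_c)\le\rho^2(1+\eta p).$$

Hence, for fixed $\varepsilon$, the minimax bias over $\mathcal W$ is $\eta\rho^2p+O(1)$, and Huber weights are minimax up to an additive term bounded in $p$.

The lower bounds use two equal masses placed symmetrically about the origin. They therefore also hold for the median and MAD. They hold for a single point mass as well if $t$ is replaced in (2) by the known center. Table 1 compares them with the published values for Huber weights. Reading those values as referring to the known center, no nonincreasing weight function can lower any of them by more than about 11%.

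*Table 1. The Bound $1+\ell_p$, With the Huber-Weight Bias Reported by Maronna and Yohai (1995) in Parentheses*

| $p$ | $\varepsilon=.05$ | $\varepsilon=.10$ | $\varepsilon=.20$ |
|---|---|---|---|
| 10 | 1.61 (1.8) | 2.68 (3.0) | 8.41 (9.3) |
| 15 | 1.94 (2.1) | 3.62 (3.9) | 12.53 (13.4) |
| 20 | 2.28 (2.5) | 4.55 (4.9) | 16.65 (18.0) |

### 3.2 The Scale

The factor $\rho^2$, which is 1.68 for $\varepsilon=.10$, arises because outliers inflate the MAD in their own direction. A scale that discounts visible outliers can remove it. For $h>0$ put

$$f(H)=\min\big\{\varepsilon,\ H(|z-\operatorname{med}H|>h\operatorname{MAD}H)\big\},$$

and let $\sigma_h(H)$ be half the length of a shortest interval with $H$-probability at least $(1+\varepsilon)/2-f(H)$. This scale is affine equivariant.

*Theorem 4.* (a) If $(\mu,\sigma)$ is affine equivariant, $\varepsilon$-robust and does not depend on $p$, then

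$$\liminf_{p\to\infty}\ p^{-1}\inf_{w\in\mathcal W_\downarrow}B(\mu,\sigma,w)\ge\eta.$$

(b) If $\varepsilon\le1/6$, then $(\operatorname{med},\sigma_h)$ is $\varepsilon$-robust for large $h$, and with $c=p^{1/4}$,

$$\lim_{h\to\infty}\ \limsup_{p\to\infty}\ p^{-1}B(\operatorname{med},\sigma_h,w_c)=\eta.$$

Thus for $\varepsilon\le1/6$ the infimum of the leading constant over all such pairs is exactly $\varepsilon/(1-\varepsilon)$.

## 4. POINT-MASS CONTAMINATION

Theorem 3 supports the use of point masses for the usual scale, since with a known center they give the minimax bias to first order. For other scales they can be very misleading.

Let $Q(H)$ be the $(1-\varepsilon/2)$ quantile of $|z-\operatorname{med}H|$, and let $\psi(z,a,b)=\max(a,\min(z,b))$. Consider

$$\mu=\operatorname{med},\qquad\sigma=\frac{\operatorname{MAD}}{\psi\big(Q/(K_0\operatorname{MAD}),\,1,\,p\big)^p},\qquad w(r)=\min(1,p^2/r^4). \tag{10}$$

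This scale shrinks in long-tailed projections. The use of tail shape to select directions goes back at least to the kurtosis method of Peña and Prieto (2001). The SDE defined by (10) is affine equivariant, and $\sigma$ has the breakdown point of the MAD.

*Theorem 5.* For each $\varepsilon\in(0,1/2)$ there are constants $K_0$ and $C$ such that, for all $p\ge6$ and all $x\in\mathbb R^p$, the SDE defined by (10) has bias at most $C$ at $(1-\varepsilon)N_p(0,I)+\varepsilon\delta_x$.

By Theorem 1, the same estimator has maximum bias at least $\varepsilon(p-2)/15$. Point masses therefore miss its maximum bias by a factor of order at least $p$. It also follows that Theorem 1 could not have been proved with point masses.

## 5. CONCLUSIONS

The linear growth of the bias of the SDE is not a defect of the median, the MAD or the Huber weights. It is shared by every covariance matrix that downweights points monotonically according to their worst univariate projection. At the normal model the recommendation of Maronna and Yohai is optimal in this class up to a constant factor. A bias bounded in $p$ requires a different use of the projections, and a study limited to point masses may suggest such a bound where none holds. We do not know whether the order $\varepsilon p/q$ for growing $q$, or the order $\varepsilon\sqrt p$ for nonmonotone weights, can be attained.

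## APPENDIX: PROOFS OF THE THEOREMS

The proof of Theorem 1 rests on the following symmetry.

*Lemma 1.* At $F^*$, the set $\mathcal V(x)$ depends only on $(\|x_1\|,\|x_2\|)$. It is symmetric in these two arguments and increases, in the sense of inclusion, with each.

*Proof.* For a $q\times m$ matrix $N$, the law of $NU_1$ depends only on $NN'$, because its characteristic function at $\zeta$ depends only on $\|N'\zeta\|$. Call this law $P_{NN'}$.

Write $A=(A_1,A_2)$ and $M=A_1A_1'$, so that $A_2A_2'=I-M$. Then

$$AT(x)=R_1A_1\tilde U_1+R_2A_2U_2.$$

Here $A_1\tilde U_1=(A_1,0)U_1$ and $A_2U_2$ are independent, with laws $P_M$ and $P_{I-M}$. The pair $(R_1,R_2)$ is exchangeable and independent of them. Hence $G^*_A$ depends only on $M$, and is unchanged when $M$ is replaced by $I-M$. The projection of $F_0$ does not depend on $A$. So $F_A^*=H_M$ for a family of laws satisfying $H_M=H_{I-M}$.

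By the polar decomposition, the matrices $A_1$ with $A_1A_1'=M$ are exactly those of the form $M^{1/2}O$, where $O$ is $q\times d$ and $OO'=I$. Since $d>q$, the vector $Ox_1$ ranges over the whole ball of radius $\|x_1\|$ in $\mathbb R^q$. The same argument applies to $A_2$, since $m>q$. Therefore

$$\mathcal V(x)=\Big\{\big(M^{1/2}z_1+(I-M)^{1/2}z_2,\ H_M\big):\ 0\preceq M\preceq I,\ \|z_i\|\le\|x_i\|\Big\}.$$

Monotonicity is now evident, and symmetry follows on replacing $M$ by $I-M$. ∎

### Proof of Theorem 1

Write $u=\|x_1\|$ and $v=\|x_2\|$, where $x\sim F^*$. Consider a weight $W=\omega(u,v)$ for which $V$ is defined and nonsingular. Since $F^*$ is invariant under orthogonal maps of each block,

$$t=0,\qquad V=\operatorname{diag}(\nu_1I_d,\nu_2I_m),\qquad\frac{\nu_1}{\nu_2}=\frac md\,\frac{J_1}{J_2}, \tag{A.1}$$

where $J_1=E\,\omega(u,v)u^2$ and $J_2=E\,\omega(u,v)v^2$.

Let $\beta=\|\tilde U_1\|^2$ and $\xi=\lambda^2\beta$, taken independent of $x$. We have $F^*\ge\varepsilon G^*$, and $G^*$ is the law of $T(x)$. Keeping only the first outcome of the coin gives

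$$J_1\ge\frac\varepsilon2\,E\big[\omega(\sqrt\xi\,v,\,u)\,\xi v^2\big]. \tag{A.2}$$

*Parts (a) and (b).* Suppose that

$$\omega(s,u)\ge\omega(u,v)\quad\text{whenever } s\le v\text{ and }u\le v. \tag{A.3}$$

Put $\kappa=E[\xi;\ \xi\le1]$. Then (A.2) gives $J_1\ge(\varepsilon\kappa/2)E[\omega(u,v)v^2;\ u\le v]$. Trivially $J_1\ge E[\omega(u,v)v^2;\ u>v]$. Hence

$$\frac{\nu_1}{\nu_2}\ge\frac{\varepsilon m}{d(\varepsilon+2/\kappa)}. \tag{A.4}$$

The variable $\beta$ is Beta$(d/2,(m-d)/2)$, with mean $d/m$. Thus

$$\kappa=\lambda^2\frac dm\,P(\beta^*\le\lambda^{-2}),\qquad\beta^*\sim\text{Beta}\big(d/2+1,(m-d)/2\big).$$

If $q\ge2$, then $E\beta^*=(d+2)/(m+2)=\lambda^{-2}/2$. Markov's inequality gives $\kappa\ge d/(4(d+2))$, and the right side of (A.4) is at least $\varepsilon m/(9(d+2))=L$.

If $q=1$, put $n=m/2>2$. Then $\beta^*$ is Beta$(2,n-1)$, $\lambda^{-2}=2/n$, and

$$P(\beta^*>2/n)=(1-2/n)^{n-1}(3-2/n)\le3e^{-2},$$

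by the inequality $\log(1-z)\le-2z/(2-z)$. So $\kappa\ge(1-3e^{-2})/2>.296$, and the right side of (A.4) is at least $\varepsilon m/15=L$.

By Lemma 1, a monotone projection weight is a symmetric function $\omega(u,v)$, nonincreasing in each argument. It satisfies (A.3), which proves (a).

Part (b) is trivial if $L<1$. Otherwise, assume inductively that the current estimate has the form (A.1) with $\nu_1\ge\nu_2$. If $s\le v$ and $u\le v$, then

$$\frac{s^2}{\nu_1}+\frac{u^2}{\nu_2}\le\frac{v^2}{\nu_1}+\frac{u^2}{\nu_2}\le\frac{u^2}{\nu_1}+\frac{v^2}{\nu_2}.$$

The next weight therefore satisfies (A.3), and the next estimate has $\nu_1/\nu_2\ge L\ge1$.

*Part (c).* By taking $c_0$ small we may assume $m\ge24$. The density of $\log\xi$ at $s$ is $(m/2-1)z(1-z)^{m/2-2}$, where $z=4e^s/m$. On $[-1,1]$ it is bounded below by an absolute constant $c_1>0$.

For $n\le m$, the density $g_n$ of $\log\chi_n^2$ is unimodal with mode $z_n=\log n$, and

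$$\frac{g_n(z_n+s)}{g_n(z_n)}=\exp\{-n(e^s-1-s)/2\}\ge e^{-1/2}\quad\text{for }|s|\le m^{-1/2}.$$

So moving from any point toward the mode, by a distance at most $m^{-1/2}$, multiplies $g_n$ by at least $e^{-1/2}$. On convolving, we obtain the inequality between measures

$$\operatorname{law}(\xi\chi_n^2)\ge\gamma\operatorname{law}(\chi_n^2),\qquad\gamma=c_1(em)^{-1/2}. \tag{A.5}$$

It persists when $\chi_n^2$ is multiplied by an independent positive variable.

Condition on the index $j$ in (7) and on the $j$ coin tosses. By induction on $j$, $u^2$ and $v^2$ are then independent, and each is a $\chi^2_2$ or $\chi_m^2$ variable times an independent positive factor. By Lemma 1, a projection weight is a symmetric function $\omega(u,v)$. Thus (A.2) and (A.5) give $J_1\ge(\varepsilon\gamma/2)J_2$. By (A.1), $\nu_1/\nu_2\ge\varepsilon\gamma m/4$, which proves (c). ∎

### Proof of Theorem 2

Rescale the weight to $W=1/\max(r,c)^2$, and put $\Sigma=E_FW(x)(x-t)(x-t)'$, a multiple of $V$. For a unit vector $a$ we have $|a'x|\le\sigma(F_a)r(x)+s_0$. Therefore

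$$W(x)(a'x)^2\le(\sigma(F_a)+s_0/c)^2. \tag{A.6}$$

Taking $a=x/\|x\|$ shows that $W(x)\le(s_2+s_0/c)^2/\|x\|^2$. Use this bound under $F_0$ and (A.6) under $G$. Since centering at $t$ only decreases the weighted second moment,

$$a'\Sigma a\le(s_2+s_0/c)^2\big\{(1-\varepsilon)/p+\varepsilon\big\}. \tag{A.7}$$

Also $r(y)\le(\|y\|+s_0)/s_1$, so $W(y)\ge W_0(y)=\min\{c^{-2},s_1^2/(\|y\|+s_0)^2\}$. Since $W_0$ is spherically symmetric,

$$a'\Sigma a\ge(1-\varepsilon)E_{F_0}W_0(y)(a'y-a't)^2\ge(1-\varepsilon)D_c/p. \tag{A.8}$$

These two inequalities give (9).

For the median and MAD, the constants in (8) can be chosen uniformly for $\varepsilon\le\varepsilon_0$. Let $c/\sqrt p$ be bounded away from $0$ and $\infty$, as it is in Remark 1. Then $D_c$ is bounded below, as is seen by restricting to $\|y\|^2\ge p/2$. This gives the upper bound $C(1+\varepsilon p)$. The lower bound follows from Theorem 1(a) and $\operatorname{cond}(V)\ge1$. ∎

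### Proof of Theorem 3

In the remaining proofs, $y=(y_1,y_2)\in\mathbb R\times\mathbb R^{p-1}$ is standard normal and $e_1$ is the first coordinate vector. Take $G=(\delta_{ke_1}+\delta_{-ke_1})/2$ with $k>0$. By symmetry, $t=0$ and $V=\operatorname{diag}(\nu_1,\nu_2,\dots,\nu_2)$, where

$$\frac{\nu_1}{\nu_2}=\frac{(p-1)E\,y_1^2w(r(y))}{E\,\|y_2\|^2w(r(y))}+\frac{\eta(p-1)k^2w(r(ke_1))}{E\,\|y_2\|^2w(r(y))}. \tag{A.9}$$

As in Maronna and Yohai (1995, app. B), $\sigma(F_a)=\psi(k|a_1|,b_1,b_2)$. Hence $r(ke_1)=k/b_1$ for $k<b_1$, and $r(ke_1)=k/b_2$ for $k\ge b_2$. Directions with $a_1=0$ give $r(y)\ge\|y_2\|/b_1$.

Let $M_1$ and $M_2$ be the suprema of $r^2w(r)$ over $0<r<1$ and over $r\ge1$. Put $M=\max(M_1,\rho^2M_2)$, which is positive if $V$ is defined. Then $\sup_kk^2w(r(ke_1))\ge b_1^2M$. For every $k$ we have $P(r(y)<1)\le\pi_p$, and so

$$E\,\|y_2\|^2w(r(y))\le b_1^2(M_2+\pi_pM_1)\le b_1^2M(\rho^{-2}+\pi_p).$$

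The supremum over $k$ of the second term in (A.9) is thus at least $\ell_p$.

Now let $w$ be nonincreasing. If $|y_1|=\|y\|\cos\alpha$ with $\alpha\in[0,\pi/2]$, then

$$r(y)=\|y\|\max_{0\le\theta\le\pi/2}\frac{\cos(\alpha-\theta)}{\psi(k\cos\theta,b_1,b_2)}.$$

When $\alpha$ increases by $\Delta$, replacing $\theta$ by $\min(\theta+\Delta,\pi/2)$ neither lowers the numerator nor raises the denominator. So, given $\|y\|$, the weight $w(r(y))$ is nondecreasing in $y_1^2$. Chebyshev's association inequality gives $E\,y_1^2w(r(y))\ge E\,\|y\|^2w(r(y))/p$. Hence the first term in (A.9) is at least 1.

Finally, (8) holds with $(s_0,s_1,s_2)=(0,b_1,b_2)$, and $D_c\to b_1^2$ as $c\to0$. The upper bound follows from (9). The last assertion holds because $p\pi_p\to0$. ∎

### Proof of Theorem 4

*Part (a).* Use the same contamination. All projections are symmetric, so $\mu(F_a)=0$ and (A.9) applies. Put

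$$s(z)=\sigma\big((1-\varepsilon)\Phi+\tfrac\varepsilon2(\delta_z+\delta_{-z})\big),\qquad s_*=\inf_{z\ge0}s(z)>0,\qquad\tau_0=s(0)/s_*.$$

Fix $\tau>1$. Choose $z_0\ge0$ and $k_0>z_0$ such that $s(z_0)\le\tau s_*(1-z_0^2/k_0^2)^{1/2}$. For all $k$,

$$r(ke_1)\le k/s_*\quad\text{and}\quad r(y)\ge\|y_2\|/(\tau_0s_*).$$

For $k\ge k_0$, directions with $a_1=z_0/k$ also give $r(y)\ge\|y_2\|/(\tau s_*)$.

Let $M_1$ and $M_2$ now be the suprema of $k^2w(k/s_*)$ over $0<k<k_0$ and over $k\ge k_0$. Put $\pi'_p=P(\|y_2\|<k_0\max(\tau,\tau_0))$. Since $w$ is nonincreasing, the denominator in (A.9) is at most $\tau_0^2(M_2+\pi'_pM_1)$ for all $k$. For $k\ge k_0$ it is at most $\tau^2(M_2+\pi'_pM_1)$. Therefore

$$B(\mu,\sigma,w)\ge\eta(p-1)\frac{\max(M_1/\tau_0^2,\ M_2/\tau^2)}{M_2+\pi'_pM_1}\ge\frac{\eta(p-1)}{\tau^2+\tau_0^2\pi'_p}.$$

Let $p\to\infty$ and then $\tau\to1$.

*Part (b).* Take $h$ with $hb_1-b_0\ge5$, and put $\gamma=1-\Psi(hb_1-b_0)$. For $H=(1-\varepsilon)\Phi+\varepsilon K$, let

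$$Z=\{z:|z-\operatorname{med}H|>h\operatorname{MAD}H\},\qquad\alpha=\varepsilon K(Z).$$

Points of $Z$ satisfy $|z|>hb_1-b_0$, and all other points satisfy $|z|\le hb_3+b_0$. In particular, $\alpha\le f(H)\le\alpha+(1-\varepsilon)\gamma$. Intervals centered at zero show that

$$\sigma_h(H)\le\bar s(\alpha):=\Psi^{-1}\Big(\frac12+\frac{\varepsilon-\alpha}{1-\varepsilon}\Big)\le\Psi^{-1}(.7)<1.04.$$

Conversely, consider an interval of half-length $s\le2$ with $H$-probability at least $(1+\varepsilon)/2-f(H)$. Its normal probability is at least $1/2-\eta\ge.3$. It therefore meets $[-1,1]$, lies in $[-5,5]$, and misses $Z$. Hence

$$(1+\varepsilon)/2-f(H)\le(1-\varepsilon)\Psi(s)+\varepsilon-\alpha.$$

This gives $\sigma_h(H)\ge s_1:=\Psi^{-1}(1/2-\gamma)$, and (8) follows.

Let $\varphi=\Phi'$. The logarithmic derivative of $\alpha\bar s(\alpha)^2$ is

$$\frac1\alpha-\frac1{(1-\varepsilon)\,\bar s\,\varphi(\bar s)}.$$

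It is nonnegative, because $\alpha\le\varepsilon\le1/6$ and $s\varphi(s)>.2$ on $[.67,1.04]$. Thus $\alpha\sigma_h(H)^2\le\varepsilon\Psi^{-1}(1/2)^2$.

Apply this to $H=F_a$ in the proof of Theorem 2. Use (A.6) when $a'x\in Z$, and $W\le c^{-2}$ otherwise. Uniformly in $a$ and $G$, as $p\to\infty$,

$$\varepsilon E_GW(x)(a'x)^2\le\alpha\big(\sigma_h(F_a)+b_0/c\big)^2+(hb_3+b_0)^2/c^2\le\varepsilon\Psi^{-1}(1/2)^2+o(1).$$

The contribution of $F_0$ to (A.7) is $O(1/p)$, and $D_c\to s_1^2$. By (A.8),

$$\limsup_{p\to\infty}p^{-1}B(\operatorname{med},\sigma_h,w_c)\le\eta\,\Psi^{-1}(1/2)^2/s_1^2.$$

The right side tends to $\eta$ as $h\to\infty$. Part (a) gives the reverse inequality. ∎

### Proof of Theorem 5

Here $C$ denotes positive constants depending only on $\varepsilon$.

*The scale.* Let $H_z=(1-\varepsilon)\Phi+\varepsilon\delta_z$. There is a constant $z_0$ such that, for $|z|\ge z_0$, the median of $H_z$ is $b_0\operatorname{sign}z$, its MAD is $b_3$, and $Q=|z|-b_0$. For $|z|\le z_0$ the ratio $Q/\operatorname{MAD}$ is bounded. Let $K_0$ be an upper bound for it, and put $K_1=K_0b_3$. Then, for all $z$,

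$$\sigma(H_z)=\frac{\operatorname{MAD}(H_z)}{g(|z|)},\qquad g(z)=\psi\big((z-b_0)/K_1,\,1,\,p\big)^p.$$

By equivariance we may take $x=ke_1$ with $k\ge0$, so that $F_a=H_{ka_1}$. Define

$$S=\sup_{0\le\theta\le1}\sqrt{1-\theta^2}\,g(\theta k)\ge1,\qquad\Lambda=1+b_0/K_1.$$

Since $zg'(z)/g(z)\le\Lambda p$ almost everywhere, $g(\theta k)\ge\theta^{\Lambda p}g(k)$. The choice $\theta^2=1-1/p$ gives

$$g(k)\le2^\Lambda\sqrt p\,S. \tag{A.10}$$

*The normal part.* For fixed $a_1$, the maximum of $|a'y-\mu(F_a)|$ over the other coordinates of $a$ is $|a_1y_1-\mu(F_a)|+\sqrt{1-a_1^2}\,\|y_2\|$. Together with (A.10), this yields

$$S\|y_2\|/b_3\le r(y)\le CS\big\{\|y_2\|+\sqrt p\,(|y_1|+1)\big\}.$$

Hence $w(r(y))\le CS^{-4}p^2/\|y_2\|^4$ everywhere, and $w(r(y))\ge C^{-1}S^{-4}$ on the set $\Omega=\{|y_1|\le1,\ \|y_2\|^2\le2p\}$.

The matrix $E[p^2\|y_2\|^{-4}yy']$ is diagonal, with entries $p^2/((p-3)(p-5))$ and $p^2/((p-1)(p-3))$. These are at most 12 for $p\ge6$. The matrix $E[yy';\Omega]$ is diagonal, with entries $E[y_1^2;|y_1|\le1]\,P(\chi^2_{p-1}\le2p)$ and $\Psi(1)P(\chi^2_{p+1}\le2p)$. These are bounded below by Markov's inequality. Since $\Omega$ is symmetric, every unit vector $a$ satisfies

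$$E\,w(r(y))(a'y)^2\le CS^{-4},\qquad E\,w(r(y))(a'y-a't)^2\ge C^{-1}S^{-4}. \tag{A.11}$$

*The point mass.* We claim that

$$k^2w(r(ke_1))\le CS^{-4}. \tag{A.12}$$

If $k\ge b_0+K_1$, then $k\le\Lambda(k-b_0)$ and $r(ke_1)\ge(k-b_0)g(k)/b_3$. Therefore

$$k^2w(r(ke_1))\le\frac{Cp^2}{(k-b_0)^2g(k)^4}. \tag{A.13}$$

There are three cases.

1. Let $k\ge b_0+K_1p$. Since $S\le g(k)$, (A.13) gives (A.12).

2. Let $k<b_0+K_1p$ and $S>1$. Then $k>b_0+K_1$, and $g(\theta k)\le\max(1,\theta^pg(k))$ for all $\theta\in[0,1]$. Since $\theta^p\sqrt{1-\theta^2}\le p^{-1/2}$, we get $S\le g(k)/\sqrt p$. Again (A.13) gives (A.12).

3. Let $k<b_0+K_1p$ and $S=1$. By (A.10), $(k-b_0)/K_1\le(2^\Lambda\sqrt p)^{1/p}$, so $k\le C$. Now (A.12) follows from $w\le1$.

By (A.11) and (A.12), all eigenvalues of $E_Fw(r(x))(x-t)(x-t)'$ lie between $C^{-1}S^{-4}$ and $CS^{-4}$. This proves the theorem. ∎
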